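# Sharp limits of the restricted path search for a Generalized Cauchy Point in trust region algorithms with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of trust region algorithms with inexact projections enforces Goldstein-type conditions by searching a "restricted path" between two trial steps. Sartenaer's Armijo-type algorithm uses this search, and was stated to preserve both the accuracy of the projections and the finite identification of the active set. We show that both can be lost, even with exact Euclidean projections, and determine how much can be retained. With backtracking factor $\beta$, the worst-case fraction of the accuracy that survives is exactly $2\sqrt\beta/(1+\sqrt\beta)$. Under nondegeneracy and the usual conditions on the steps, identification is guaranteed if and only if all active constraints are affine, or one is nonlinear and the projections are exact. With inexact projections and two nonlinear constraints, even nonnegative combinations of arbitrarily many trial steps may be unable to meet the Goldstein conditions and keep both constraints active. The related bisection search, with its first trial radius left free, is globally convergent if the trust region radii satisfy $\sum\Delta_k^{-2}=\infty$, and a convex quadratic program shows that this condition is sharp. Under the same assumptions, plain Armijo backtracking has none of these defects.

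**Keywords :** Convex constraints, trust region method, inexact projection, Generalized Cauchy Point, active set identification.

## 1 Introduction

Many trust region methods for minimizing a smooth function on a convex set rely on a *Generalized Cauchy Point* (GCP). This point secures global convergence and predicts the active constraints. When projections are cheap, it is found on the projected gradient path, by Goldstein-type conditions as in Toint [8] or by the Armijo rule of Bertsekas [1].

Conn, Gould, Sartenaer and Toint [3] replaced the projection by any feasible step achieving a fraction $\mu_3$ of the best linearized decrease in a ball. Such steps need not form a path. Once one trial step is too short and another too long, their bisection algorithm therefore joins the two by a *restricted path*, on which the *RS Algorithm* finds a point satisfying the Goldstein conditions. Sartenaer [7] then proposed the GCP$_{\mathcal A}$ Algorithm, which brackets by Armijo backtracking and calls the RS Algorithm when needed. Theorem 5 of [7] states that the result still has accuracy $\mu_3$, and the paper concludes that global convergence and finite identification are preserved. The proof invokes Theorem 24 of [3], quoted as saying that the whole restricted path has this accuracy.

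Our purpose is to find the best guarantees that hold for these algorithms. We obtain three results.

1. Theorem 5 of [7] is false as stated. It becomes true when $\mu_3$ is multiplied by $2\sqrt\beta/(1+\sqrt\beta)$, and no search in the plane of the two trial steps guarantees more.
2. GCP$_{\mathcal A}$ remains globally convergent. The bisection search, with a free first radius, can converge to a non-critical point. The threshold is the convergence of $\sum\Delta_k^{-2}$.
3. We determine for which numbers of nonlinear active constraints GCP$_{\mathcal A}$ guarantees identification. For inexact projections, the obstruction extends to every Goldstein search that returns a nonnegative combination of its trial steps. It disappears if the search simply stops at the Armijo step.

Finite identification with exact projections is classical; see Burke, Moré and Toraldo [2] for linear constraints and Wright [11] for curved ones. Lee [5] showed that inexact subproblem solutions can prevent it, and Hager and Zhang [4] noted the difficulty of proving it when backtracking along a segment. In our examples the trial steps all have the correct active set, and it is lost by enforcing the Goldstein conditions. Wei, Zhu and Xia [9] recently obtained sharp constants comparing projected gradient iterates with the best point at the same radius, but their results do not concern interpolation between projections. The constant in the first result also occurs in the piecewise linear approximation of concave functions by Magnanti and Stratila [6]. The example behind the second is a form of the zigzagging studied by Wolfe [10].

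Section 2 states the algorithms. Sections 3 and 4 treat accuracy and global convergence. Section 5 gives the cases where identification holds, and Section 6 shows that there are no others. Section 7 concludes.

## 2 The class of algorithms and three searches for a Generalized Cauchy Point

We minimize $f$ on a closed convex set $X\subseteq\mathbf R^n$, on which $f$ is bounded below. At the iterate $x_k\in X$, the model $m_k$ has value $f(x_k)$ and gradient $g_k=\nabla f(x_k)$. The gradients of $f$ and of all the models are Lipschitz continuous with a common constant $L$. Our positive results hold for any fixed norm. All examples use the Euclidean norm and $m_k=f$.

Define
$$\ell_k(s)=-\langle g_k,s\rangle,\qquad q_k(s)=m_k(x_k+s)-m_k(x_k)+\ell_k(s),$$
$$\alpha_k(t)=\max\{\ell_k(s): x_k+s\in X,\ \|s\|\le t\}.$$
The criticality measure is $\alpha_k=\alpha_k(1)$, and we consider infinite runs with $\alpha_k>0$. The function $\alpha_k(\cdot)$ is concave and nondecreasing and vanishes at zero. Hence
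$$\alpha_k(\lambda t)\le\lambda\alpha_k(t)\quad(\lambda\ge1),\qquad \alpha_k(t)\ge\alpha_k\min\{1,t\}. \tag{2.1}$$

The constants $0<\mu_1<\mu_2<1$, $\ \mu_3,\mu_4,\nu_4\in(0,1]$, $\ 0<\nu_3<\nu_1$ and $\beta\in(0,1)$ are arbitrary unless stated otherwise. Given the trust region radius $\Delta_k$, we set $\underline t_k=\min\{\nu_3\Delta_k,\nu_4\}$.

A *candidate of radius* $t>0$ is a step $s$ such that
$$x_k+s\in X,\qquad \|s\|\le t,\qquad \ell_k(s)\ge\mu_3\alpha_k(t). \tag{2.2}$$
It is *exact* if $\ell_k(s)=\alpha_k(t)$. A step is called

- *long* if $q_k(s)>(1-\mu_1)\ell_k(s)$, that is, if the Armijo condition fails;
- *short* if $q_k(s)<(1-\mu_2)\ell_k(s)$, that is, if the other Goldstein condition fails.

A *Goldstein step of accuracy* $\mu\in(0,1]$ is a feasible step $s$, not long, with $\|s\|\le\nu_1\Delta_k$, such that for some positive $t\ge\|s\|$,
$$\ell_k(s)\ge\mu\,\alpha_k(t),\quad\text{and either } t\ge\underline t_k\text{ or } s\text{ is not short}. \tag{2.3}$$
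For $\mu=\mu_3$, these are conditions (3.1)–(3.5) of [7].

Given a short candidate $s^l$ and a long candidate $s^u$, let
$$s^p=\max\{1,\|s^u\|/\|s^l\|\}\,s^l.$$
The *restricted path* is obtained from the polygon $[s^l,s^p]\cup[s^p,s^u]$ by replacing each step $y$ with the longest feasible step in $[0,y]$. The RS Algorithm finds, in finitely many bisections, a step on this path that is neither long nor short [3, Lemma 20]. We call any such step an *RS step*. None of our results depends on which one is selected.

Each of the following searches returns a step $s_k^C$ and sets $x_k^C=x_k+s_k^C$.

**Algorithm A (plain Armijo backtracking).** Choose $t_0\in[\underline t_k,\nu_1\Delta_k]$. For $i=0,1,\dots$, compute a candidate $s_i$ of radius $t_i=\beta^it_0$. Return the first one that is not long.

**GCP$_{\mathcal A}$ Algorithm [7].** Run Algorithm A. If its last candidate $s_i$ is short and $t_i<\underline t_k$, return an RS step for $s^l=s_i$ and $s^u=s_{i-1}$. Otherwise return $s_i$.

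**Algorithm B (bisection).**

- **Step 0 :** Choose $t=t_0>0$ in the interval $[0,\nu_1\Delta_k]$.
- **Step 1 :** Compute a candidate of radius $t$. If it is long, call it $s^u$ and make $t$ the upper end of the interval. If it is short and $t<\underline t_k$, call it $s^l$ and make $t$ the lower end. Otherwise return it.
- **Step 2 :** If both $s^l$ and $s^u$ are known, return an RS step. Otherwise let $t$ be the midpoint of the interval and go to Step 1.

Algorithm B is our formulation of the GCP Algorithm of [3], which is outlined in [7, Section 3]. Our theorems refer to the algorithms as stated here, and numbered results of [3] are cited as reported in [7].

The outer iteration chooses a feasible step $\bar s_k$ such that
$$\|\bar s_k\|\le\nu_1\Delta_k,\qquad m_k(x_k)-m_k(x_k+\bar s_k)\ge\mu_4\,[m_k(x_k)-m_k(x_k^C)]. \tag{2.4}$$
Let $\rho_k$ be the ratio of achieved to predicted reduction, and let $0<\eta_1<\eta_2<1$ and $0<\gamma_1\le\gamma_2<1<\gamma_3$. If $\rho_k>\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+\bar s_k$. Otherwise $x_{k+1}=x_k$. The quotient $\Delta_{k+1}/\Delta_k$ lies in $[1,\gamma_3]$ if $\rho_k\ge\eta_2$, in $[\gamma_2,1]$ if $\eta_1<\rho_k<\eta_2$, and in $[\gamma_1,\gamma_2]$ otherwise.

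**Lemma 1** *Let $\kappa=L/(2(1-\mu_1)\mu_3)$.*

1. *Every step on the restricted path has the form $\lambda w$ with $\lambda\ge1$ and $w\in[s^l,s^u]$. Its norm is at most $\max\{\|s^l\|,\|s^u\|\}$.*
2. *If a candidate of radius $t$ is long, then $\alpha_k(t)<\kappa t^2$ and $t\ge\min\{1,\alpha_k/\kappa\}$.*
3. *The three searches terminate. For Algorithms A and GCP$_{\mathcal A}$, with last radius $t_i$,*
$$m_k(x_k)-m_k(x_k^C)\ge\mu_1\mu_3\,\alpha_k(t_i). \tag{2.5}$$

**Proof.** A step on the polygon satisfies the norm bound and equals $\lambda'w$ with $\lambda'\ge1$ and $w\in[s^l,s^u]$. As $w$ is feasible, restriction replaces $\lambda'$ by some $\lambda\in[1,\lambda']$.

A long candidate satisfies $(1-\mu_1)\mu_3\alpha_k(t)<q_k(s)\le Lt^2/2$. With (2.1), this gives the second item.

An infinite search would produce long candidates with radii tending to zero or, in Algorithm B, radii below $\underline t_k$ tending to $\nu_1\Delta_k$. Both are impossible. Finally, the first item gives $\ell_k(s_k^C)\ge\mu_3\alpha_k(t_i)$ for Algorithms A and GCP$_{\mathcal A}$, and (2.5) follows because $s_k^C$ is not long. □

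## 3 The accuracy of the restricted path

Let
$$c(\beta)=\frac{2\sqrt\beta}{1+\sqrt\beta}<1 .$$

**Theorem 2** *The GCP$_{\mathcal A}$ Algorithm returns a Goldstein step of accuracy $c(\beta)\mu_3$.*

**Proof.** Only the case of an RS step needs attention. Let $\beta t$ and $t$ be the radii of $s^l$ and $s^u$. Write $s_k^C=\lambda w$ with $\lambda\ge1$ and $w=(1-\sigma)s^l+\sigma s^u$. Put $r=(1-\sigma)\beta+\sigma$, so that $\|w\|\le rt$. We have $\alpha_k(\beta t)\ge(\beta/r)\alpha_k(rt)$ and $\alpha_k(t)\ge\alpha_k(rt)$. Therefore
$$\frac{\ell_k(w)}{\mu_3\alpha_k(rt)}\ge(1-\sigma)\frac\beta r+\sigma=\frac{r+\beta/r-2\beta}{1-\beta}\ge\frac{2\sqrt\beta-2\beta}{1-\beta}=c(\beta).$$
By (2.1), $\ell_k(\lambda w)\ge c(\beta)\mu_3\alpha_k(\lambda rt)$. The step is neither long nor short, and Lemma 1 bounds its norm. □

We now show that no other search in the same plane does better.

**Theorem 3** *Let $\Delta_k>0$ and $\mu>c(\beta)\mu_3$. There are a tetrahedron $X\subset\mathbf R^3$, a point $x_k\in X$ and a convex $f$ with the following property. The GCP$_{\mathcal A}$ Algorithm with $t_0=\underline t_k$ can generate a long $s^u$ followed by a short $s^l$ whose linear span contains no Goldstein step of accuracy $\mu$. If $\mu_3=1$, these two candidates are the only possible ones.*

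**Proof.** Put $b=\sqrt\beta$ and take $0<\epsilon<(1-b)^2$. Choose the unit of length so that $t_0=\sqrt{1+\epsilon^2}$. In coordinates $(u,v,z)$, let $x_k=0$ and
$$s^l=(b^2,0,\epsilon b^2),\qquad s^u=(1,0,\epsilon(b+\epsilon)),\qquad s^*=(b,\epsilon,\epsilon b/\mu_3),$$
$$X=\operatorname{conv}\{0,s^l,s^u,s^*\},\qquad f=-z+\max\{u-b,0\}^2 .$$
Then $\ell_k(s)=z$ and $q_k(s)=\max\{u-b,0\}^2$.

Inspection of the vertices shows that $0\le z\le\epsilon u/\mu_3$ and $z\le\epsilon(b+\epsilon)/\mu_3$ on $X$. The first bound gives
$$z\le\frac{\epsilon\|s\|}{\sqrt{\mu_3^2+\epsilon^2}}\le\frac{\epsilon\|s\|}{\mu_3t_0}.$$
Hence $s^l$ is a candidate of radius $\beta t_0$. By the second bound, $s^u$ is a candidate of radius $t_0$. When $\mu_3=1$, the equality cases show that both are unique. The step $s^u$ is long because $(1-b)^2>\epsilon>\ell_k(s^u)$, and $s^l$ is short because $q_k(s^l)=0$.

Their span is the plane $v=0$, which meets $X$ in the triangle with vertices $0,s^l,s^u$. Let $s=(u,0,z)$ be a Goldstein step of accuracy $\mu$, with $t$ as in (2.3). Since $s$ is not long and $z\le\epsilon$, we have $u\le b+\sqrt\epsilon$. The triangle lies below the line through $s^l$ and $s^u$, so
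$$\frac z\epsilon\le b^2+\frac{(b+\sqrt\epsilon-b^2)(b+\epsilon-b^2)}{1-b^2}=\frac{2b^2}{1+b}+o(1)\qquad(\epsilon\to0).$$
Either $t\ge t_0>b$, or $s$ is not short, in which case $q_k(s)>0$ and $t\ge u>b$. The feasible step $bs^*/\|s^*\|$ then gives
$$\alpha_k(t)\ge\alpha_k(b)\ge(1-o(1))\,\epsilon b/\mu_3 .$$
Thus $\mu\le z/\alpha_k(t)\le c(\beta)\mu_3+o(1)$, which is false for small $\epsilon$. □

The choice $\mu=\mu_3$ disproves Theorem 5 of [7], for all values of the constants. It also disproves the statement about the restricted path quoted there from [3].

## 4 Consequences for global convergence

In the GCP$_{\mathcal A}$ Algorithm the loss of accuracy is a fixed factor. In Algorithm B the ratio of the two bracketing radii can be arbitrarily small, and $c(\beta)\to0$ as $\beta\to0$. We first prove what remains true.

**Theorem 4** *With Algorithm A or GCP$_{\mathcal A}$, we have $\liminf\alpha_k=0$. With Algorithm B, the same holds if $\sum_k\Delta_k^{-2}=\infty$.*

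**Proof.** Suppose that $\alpha_k\ge\epsilon>0$ for all $k$. Put $D_k=m_k(x_k)-m_k(x_k^C)$, and let $c$ denote positive constants independent of $k$. For the first two searches, Lemma 1 and (2.1) give $D_k\ge c\min\{\Delta_k,1\}$.

For Algorithm B, the same bound holds when a candidate of radius at least $\underline t_k$ is returned. Otherwise $s_k^C$ is not short. Let $R_k=\max\{1,\nu_1\Delta_k\}$. By (2.1), each candidate satisfies $\ell_k(s)\ge\mu_3\epsilon\|s\|/R_k$, and nonnegative combinations inherit this inequality. Therefore
$$(1-\mu_2)\ell_k(s_k^C)\le\frac L2\|s_k^C\|^2\le\frac{LR_k^2}{2\mu_3^2\epsilon^2}\,\ell_k(s_k^C)^2 .$$
In both cases $D_k\ge c\min\{\Delta_k,\Delta_k^{-2}\}$.

The model error at $\bar s_k$ is at most $L\nu_1^2\Delta_k^2$. For all three searches, $\rho_k\ge\eta_2$ thus holds whenever $\Delta_k$ is small enough. Hence $\Delta_k$ is bounded away from zero, and the set $\mathcal S$ of successful iterations is infinite. Since $f$ is bounded below, $\sum_{k\in\mathcal S}D_k<\infty$. This is a contradiction for the first two searches.

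For Algorithm B it gives $\sum_{k\in\mathcal S}\Delta_k^{-2}<\infty$. If $k\in\mathcal S$ and iterations $k-j,\dots,k-1$ are unsuccessful, then $\Delta_{k-j}^{-2}\le\gamma_2^{2j}\Delta_k^{-2}$. The sum over all iterations is therefore finite as well, contrary to the assumption. □

The condition on the radii is sharp. The next theorem applies, for instance, when the radius is multiplied by $\gamma_3$ after each iteration with $\rho_k\ge\eta_2$.

**Theorem 5** *Let $\Delta_k\le\Delta_{k+1}\le\gamma_3\Delta_k$ and $\sum_k\Delta_k^{-2}<\infty$. There is a convex quadratic program in four variables, with compact level sets, on which Algorithm B with these trust region radii and suitable first radii $t_0$ produces iterates converging to a non-critical point. The run uses exact candidates, arbitrary RS steps and $x_{k+1}=x_k^C$.*

**Proof.** Consider
$$\min\ y_1+y_2+v+\tfrac12u^2\quad\text{subject to}\quad 0\le y_1,y_2\le1,\quad v\ge-1-2y_1-2y_2. \tag{4.1}$$
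Write $p=(y_1,y_2,v)$ and $x=(p,u)$. The linear part has minimum $-3$, attained at $p_*=(1,1,-5)$. Since $m_k=f$, we have $\rho_k=1$, and the given radii are admissible.

Let $\eta=\min\{1/16,\,1-\mu_2,\,\nu_4/2\}$ and $x_0=(\eta,0,0,1)$. Choose $\delta>0$ so small that $\sum\Delta_k^{-2}\le\delta$ implies, for any numbers $T_k\ge\nu_1\Delta_k/2$,
$$\nu_3\Delta_k\ge1,\qquad T_k\ge70,\qquad \sum_k T_k^{-2}\le\mu_1\eta^2/32. \tag{4.2}$$
We may assume that $\sum\Delta_k^{-2}\le\delta$. Indeed, shrinking the problem by a homothety amounts to enlarging all $\Delta_k$ and $\nu_4$ by the same factor, and $\nu_4$ enters below only through $\eta<\underline t_k$.

We prove the following statement by induction:

> At $x_k$, one of $y_1,y_2$ is zero and the other has a value $h_k\in(0,\eta]$. Moreover $-\frac12\le v\le0$ and $f(x_k)\le1$.

The last inequality gives $|u|\le3$. By symmetry, let $y_1=h_k$ and $y_2=0$. We choose $t_0=h_k<\underline t_k$.

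*The first candidate.* Let $d=(-1,0,-1,-u)$. Feasible steps cannot decrease $y_2$, so they satisfy $\ell_k(s)\le\langle d,s\rangle$. Hence the feasible step $s^l=h_kd/\|d\|$ is exact. Every step $\lambda d$ with $0<\lambda\le h_k$, including $s^l$, is short, because $q_k(\lambda d)\le\frac\lambda2\ell_k(\lambda d)$.

*The second candidate.* The next radius is $T_k=(h_k+\nu_1\Delta_k)/2$. As $\|p_*-p\|^2\le27$, the number $T'=(T_k^2-\|p_*-p\|^2)^{1/2}$ is at least $T_k/2\ge35$. Take
$$s^u=(p_*-p,\,-T'\operatorname{sgn}u),\qquad\text{where }\operatorname{sgn}0=1 .$$
This step is clearly exact if $u=0$. Otherwise put $\theta=T'/|u|\ge11$. Then
$$p-\theta(1,1,1)-p_*=\sum_{j=1}^2(\theta+y_j-11-2v)\,e_j+(\theta-5-v)(-2,-2,-1)$$
is a nonnegative combination of the outer normals at $p_*$. So $x_k+s^u$ is the projection of $x_k-\theta g_k$ on $X$. In other words, $s^u$ minimizes $\|s\|^2-2\theta\ell_k(s)$ over feasible steps, and it is exact for the radius $\|s^u\|=T_k$. It is long, because $T'^2/2>4+3T'\ge\ell_k(s^u)$.

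*The RS step.* Write $s_k^C=\lambda_kd+\sigma_ks^u$ with $\lambda_k,\sigma_k\ge0$. The constraint $y_1\ge0$ gives $\lambda_k\le h_k+\sigma_k$. Thus $\sigma_k>0$, since the step would otherwise be short. Its $u$-component $\xi_k$ satisfies $|\xi_k|\ge\sigma_kT_k/2$. As the step is not long,
$$f(x_k)-f(x_{k+1})\ge\mu_1\ell_k(s_k^C)\ge\mu_1\xi_k^2/2 .$$
Hence $\sum_{j\le k}\xi_j^2\le8/\mu_1$. The Cauchy–Schwarz inequality and (4.2) yield
$$\sum_{j\le k}\sigma_j\le\eta. \tag{4.3}$$
The new value of $y_2$ is $\sigma_k$. Likewise $h_{j+1}=\sigma_j$ for $j<k$, so $\sum_{j\le k}\lambda_j\le3\eta$. Iteration $j$ decreases $v$ by at most $\lambda_j+5\sigma_j$, and the new value of $v$ is at least $-8\eta\ge-\frac12$. The new value of $y_1$ is at most $2\eta$. Thus $y_1\ge0$ is the only constraint that can be active at $x_{k+1}$.

A step $\lambda d+\sigma s^u$ on the unrestricted polygon with $\sigma>0$ satisfies $\lambda\|d\|/T_k+\sigma=1$. For $s_k^C$ the left side is less than one, so the restriction has shortened the step. Some constraint is therefore active at $x_{k+1}$, and $y_1=0$. This completes the induction.

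*The limit.* By (4.3), $h_k\to0$, while $v$ decreases to some $v_\infty\ge-\frac12$. Since $s_k^C$ is not short, $\xi_k^2/2\ge(1-\mu_2)|u_k||\xi_k|$. As $0\ne\xi_k\to0$, we get $u_k\to0$. The limit $(0,0,v_\infty,0)$ is not critical, because $v$ can be decreased by $\frac12$. □

The induction up to iteration $k$ uses only the radii up to that iteration. On the fixed problem (4.1) with a constant radius $\Delta$, Algorithm B can therefore keep $\alpha_k\ge\frac12$ for all $k\le\delta\Delta^2$. Note also that [7] attributes the lower bound on $t_0$ to the use of backtracking. Theorem 5 shows that bisection needs a safeguard too.

## 5 Cases in which the correct active set is identified

Let $X=\{x:c_j(x)\le0,\ j=1,\dots,m\}$, where the $c_j$ are convex and continuously differentiable, and let $A(x)=\{j:c_j(x)=0\}$.

Condition (2.2) alone cannot give identification when $\mu_3<1$: for $\min\{x:x\ge0\}$, the candidates $-\mu_3\min\{t,x_k\}$ never reach the bound. We therefore define $\alpha_k^J(t)$ as $\alpha_k(t)$ with only the constraints in $J$ imposed, and call a candidate $s$ of radius $t$ *strong* if
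$$\ell_k(s)\ge\mu_3\,\alpha_k^{A(x_k+s)}(t).$$
Exact candidates are strong, since inactive constraints can be dropped from a convex program. The idea comes from [3], whose identification theory assumes a condition of this type on $s_k^C$ itself. We do not dispute that theory. We ask whether a search identifies the active set when all its candidates are strong.

We use the following assumptions.

- **(I1)** All candidates are strong, $A(x_k^C)\subseteq A(x_k+\bar s_k)$, and $\{\Delta_k\}$ is bounded.
- **(I2)** The iterates converge to a point $x_*$. The gradients $\nabla c_j(x_*)$, $j\in A_*=A(x_*)$, are linearly independent, and $\nabla f(x_*)+\sum_{j\in A_*}\lambda_j\nabla c_j(x_*)=0$ with all $\lambda_j>0$.

**Lemma 6** *Assume (I1) and (I2) for a run with Algorithm A or GCP$_{\mathcal A}$. For large $k$, every strong candidate $s$ whose radius is one of the radii $t_i$ used at iteration $k$ satisfies $A(x_k+s)\supseteq A_*$.*

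**Proof.** We may suppose $A_*\ne\emptyset$. Let $\Lambda=f+\sum_{j\in A_*}\lambda_jc_j$ and $e_k=f(x_k)-\Lambda(x_k)\ge0$. Then $e_k\to0$ and $\nabla\Lambda(x_*)=0$. For feasible $s$, convexity gives $\langle\nabla c_j(x_k),s\rangle\le-c_j(x_k)$. Hence, uniformly in $t$,
$$\alpha_k(t)\le e_k+o(1)\,t. \tag{5.1}$$
The mean value theorem for $\Lambda$ gives
$$e_{k+1}-e_k\le f(x_{k+1})-f(x_k)+o(1)\,\Delta_k. \tag{5.2}$$

For $j\in A_*$, choose $d_j$ with $\langle\nabla c_j(x_*),d_j\rangle=1$ and $\langle\nabla c_i(x_*),d_j\rangle=-\epsilon$ for the other $i\in A_*$. For a small fixed $\epsilon>0$, we have $\langle\nabla f(x_*),d_j\rangle<0$. There is $\bar\tau>0$ such that, for large $k$ and $0\le\tau\le\bar\tau$, the point $x_k+\tau d_j$ satisfies all constraints except perhaps the $j$-th. It satisfies that one too if $\tau\le|c_j(x_k)|/2$. Taking either the index $j$ with the largest slack or an index $j\notin J$, we find $b_1>0$ such that, for large $k$ and $0<t\le\nu_1\sup_i\Delta_i$,
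$$\alpha_k(t)\ge b_1\min\{t,e_k\},\qquad \alpha_k^J(t)\ge b_1t\quad\text{if }J\not\supseteq A_*. \tag{5.3}$$

We next show that $r_k=e_k/\Delta_k$ tends to zero. Since the radii are bounded, $t_0\ge b_2\Delta_k$ for some $b_2>0$. Fix $\delta\in(0,b_2]$ and let $k$ be large.

Suppose that $r_k\ge\delta$. Then $\Delta_k\le e_k/\delta$ is small, and (5.3) gives $\alpha_k(t_0)\ge b_1\delta\Delta_k\ge\kappa t_0^2$. By Lemma 1 the first candidate is returned. The predicted reduction is at least $2b_3\Delta_k$, where $2b_3=\mu_1\mu_3\mu_4b_1\delta$, and the model error is $O(\Delta_k^2)$. So $\Delta_{k+1}\ge\Delta_k$ and $f$ decreases by at least $b_3\Delta_k$. By (5.2), $r_{k+1}\le r_k-b_3/2$.

If instead $r_k<\delta$, then (5.2) gives $r_{k+1}\le2\delta/\gamma_1$. The two cases imply $\limsup r_k\le2\delta/\gamma_1$. As $\delta$ is arbitrarily small, $r_k\to0$.

Now assume that the conclusion fails for infinitely many $k$, each time at some radius $t_i$. Then (5.3) gives $\alpha_k(t_i)\ge\ell_k(s)\ge\mu_3b_1t_i$. By (5.1), $t_i=O(e_k)=o(\Delta_k)$. Thus $i\ge1$ for large $k$, and the candidate of radius $t_i/\beta$ was long. Lemma 1 yields
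$$\mu_3b_1t_i\le\alpha_k(t_i/\beta)<\kappa t_i^2/\beta^2,$$
which is impossible as $t_i\to0$. □

Let $N$ be the number of indices $j\in A_*$ for which $c_j$ is not affine.

**Theorem 7** *Assume (I1) and (I2). Then $A(x_k)=A_*$ for all large $k$ in each of the following cases:*

1. *Algorithm A is used;*
2. *GCP$_{\mathcal A}$ is used and $N=0$;*
3. *GCP$_{\mathcal A}$ is used, $N=1$ and $\mu_3=1$.*

**Proof.** By Theorem 4 there are infinitely many successful iterations. At every sufficiently late one,
$$A(x_k^C)\subseteq A(x_{k+1})\subseteq A_*. \tag{5.4}$$
It suffices to prove $A(x_k^C)\supseteq A_*$ at these iterations. Lemma 6 does so whenever a candidate is returned, which settles the first case.

Consider an RS step $s_k^C=\lambda w$ as in Lemma 1, and an affine $c_j$ with $j\in A_*$. Lemma 6 gives $c_j(x_k+w)=0$, so $c_j(x_k^C)=(1-\lambda)c_j(x_k)\ge0$. Feasibility forces equality. This settles the second case. It also shows, for any $N$, that the affine constraints of $A_*$ are active at $x_k$ for large $k$.

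In the third case these affine constraints thus vanish on $x_k+\operatorname{span}\{s^l,s^u\}$. Let $c_1$ be the remaining constraint of $A_*$, and let $s_k^C$ be the restriction of a step $y$ on the polygon. There are three possibilities.

If $y$ is infeasible, some constraint is active at $x_k^C$ and violated further along the ray. By (5.4) it belongs to $A_*$, so it must be $c_1$.

If $y$ is feasible and lies in $[s^l,s^p]$, then $y=\tau s^l$ with $\tau\ge1$. Convexity and $c_1(x_k)\le0=c_1(x_k+s^l)$ give $c_1(x_k+y)\ge0$, so $c_1$ is active.

Finally, let $y$ be feasible and lie in $[s^p,s^u]$, and write $s^p=\tau s^l$. Since the candidates are exact, (2.1) gives
$$\ell_k(s^p)\ge\tau\alpha_k(\|s^l\|)\ge\alpha_k(\|s^p\|)\ge\ell_k(s^u)=\alpha_k(t_{i-1}).$$
As $\|y\|\le t_{i-1}$, the step $y$ is itself an exact candidate of radius $t_{i-1}$, and Lemma 6 applies. □

## 6 Cases in which the correct active set is lost

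In the examples of this section, $f$ and the constraints are convex quadratics, and the level sets are compact. The unique solution is $x_*=0$, with $f(x_*)=0$. All constraints are active there, with independent gradients and multipliers equal to one. Since $\rho_k=1$, we may keep $\Delta_k$ constant. Two of the examples use
$$X=\{(u_1,u_2,z_1,z_2): z_j\ge\phi_j(u),\ j=1,2\},\qquad \phi_1(u)=u_1^2,\quad \phi_2(u)=\tfrac12u_2^2. \tag{6.1}$$

**Theorem 8** *There is a problem with $N=2$ and a run of the GCP$_{\mathcal A}$ method, satisfying (I1) and (I2), in which all candidates are exact and have active set $A_*$, but $A(x_k)\ne A_*$ and $A(x_k^C)\ne A_*$ for every $k$.*

**Proof.** The strictly concave function $\psi(d)=d_1+d_2-\phi_1(d)-\phi_2(d)$ has maximum $\frac34$ at $b=(\frac12,1)$. Its maximizer on the disc of radius $r=\sqrt\beta\,\|b\|$ is
$$a=\Big(\frac1{2+\xi},\frac1{1+\xi}\Big)\quad\text{for some }\xi>0 .$$
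The vectors $a$ and $b$ are independent. We can therefore choose a positive semidefinite $H$ with $Ha=0$ and $\langle b,Hb\rangle=2$. We minimize $f=z_1+z_2+\frac12\langle u,Hu\rangle$ on (6.1).

Let $U=-(H+\operatorname{diag}(2,1))^{-1}(1,1)$ and
$$x(\epsilon)=(\epsilon U,\ \epsilon^2\phi_1(U),\ \epsilon^2\phi_2(U)+\epsilon^3),$$
so that $A(x(\epsilon))=\{1\}$. Fix an admissible $t_0$, and suppose that $x_k=x(\epsilon)$ with $\epsilon=\beta^nt_0/r$ and $n$ large. Let $s(d)$ be the step to the point with $u=\epsilon(U+d)$ and both constraints active. Direct computation gives
$$\ell_k(s(d))=\epsilon^2(\psi(d)+\epsilon),\qquad q_k(s(d))=\tfrac12\epsilon^2\langle d,Hd\rangle. \tag{6.2}$$
Also $\|s(d)\|\ge\epsilon\|d\|$, and $\|s(d)\|=\epsilon\|d\|+O(\epsilon^2)$ for bounded $d$.

*The candidates.* The step $s(b)$ is the unique feasible maximizer of $\ell_k$. For $i<n$ we have $t_i\ge\epsilon\|b\|/\sqrt\beta>\|s(b)\|$, so $s_i=s(b)$. By (6.2) this step is long.

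The exact candidate $s_n$, of radius $\epsilon r$, makes both constraints active. Indeed, if constraint $j$ were inactive, it could be dropped, and decreasing $z_j$ alone would give $\ell_k(s_n)\ge\epsilon r$. This is impossible, since $\ell_k(s_n)\le\epsilon^2(\frac34+\epsilon)$.

Thus $s_n=s(a^\epsilon)$, where $a^\epsilon$ maximizes $\psi$ on a subset of the disc of radius $r$. This subset contains any given interior point of the disc once $\epsilon$ is small. Hence $a^\epsilon\to a$ as $\epsilon\to0$. Since $Ha=0$ and $\psi(a)>0$, the step $s_n$ is short. As $t_n<\underline t_k$, an RS step is computed for $s^l=s(a^\epsilon)$ and $s^u=s(b)$.

*The RS step.* Write it as $w_1s^l+w_2s^u$, with $w_1,w_2\ge0$ and $\omega=w_1+w_2-1\ge0$. Every quadratic form $\phi$ satisfies
$$\phi(w_1a^\epsilon+w_2b)=(w_1+w_2)[w_1\phi(a^\epsilon)+w_2\phi(b)]-w_1w_2\,\phi(b-a^\epsilon).$$
The slack of constraint $j$ at $x_k^C$, divided by $\epsilon^2\phi_j(b-a^\epsilon)$, is therefore
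$$S_j=w_1w_2-\omega\,[\theta_j+w_1\chi_j^2+w_2(1+\chi_j)^2],$$
where
$$\chi_j=\frac{a_j^\epsilon}{b_j-a_j^\epsilon},\qquad \theta_1=0,\qquad \theta_2=\frac{\epsilon}{\phi_2(b-a^\epsilon)} .$$
As $\epsilon\to0$, we have $\chi_1\to2/\xi$, $\chi_2\to1/\xi$ and $\theta_2\to0$. If $\omega=0$, then $S_2=w_1w_2>0$, because an RS step differs from $s^l$ and $s^u$. If $\omega>0$, then for small $\epsilon$,
$$S_2\ge S_2-S_1\ge\omega\,(\chi_1^2-\chi_2^2-\theta_2)>0 .$$
Hence $A(x_k^C)\subseteq\{1\}$ and $f(x_k^C)>0$.

*The run.* Take $x_{k+1}=x(\beta^{n'}t_0/r)$, with $n'>n$ so large that $f(x_{k+1})\le f(x_k^C)$. This step satisfies (2.4) and (I1), and the argument repeats. □

Exact candidates are allowed for every $\mu_3$. The example extends to any $N>2$ by adding variables $(v_j,z_j)$, initially zero, with constraints $z_j\ge v_j^2$ and terms $z_j$ in $f$. One case remains.

**Theorem 9** *If $\mu_3<1$, there is a problem with $N=1$ and a run of the GCP$_{\mathcal A}$ method, satisfying (I1) and (I2), in which $A(x_k)=A(x_k^C)=\emptyset$ for every $k$.*

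**Proof.** Let $\eta=\sqrt{1-\mu_3}$. We minimize $z+2u_2^2/\eta^2$ subject to $z\ge u_1^2+u_2^2$, with $t_0=\underline t_k$. At $x_k=(-\epsilon,0,2\epsilon^2)$, with $\epsilon$ small, we have $\alpha_k(t)=2\epsilon^2$ for $t\ge\beta t_0$. The steps
$$s^u=(-\eta\epsilon,\ \eta\epsilon,\ 2\eta^2\epsilon^2)-x_k,\qquad s^l=-x_k$$
make the constraint active, and have linear decreases $2\mu_3\epsilon^2$ and $2\epsilon^2$. They are thus strong candidates of radii $t_0$ and $\beta t_0$. The first is long because $q_k(s^u)=2\epsilon^2$, and the second is short because $q_k(s^l)=0$.

Since $\|s^u\|<\|s^l\|$, the restricted path is the chord $[s^l,s^u]$. Hence $x_k^C$ is interior to $X$, and $f(x_k^C)>0$. We take $x_{k+1}$ of the same form as $x_k$, with $\epsilon$ at least halved and $f(x_{k+1})\le f(x_k^C)$. □

Theorems 7–9 complete the classification for the GCP$_{\mathcal A}$ Algorithm. One might hope to recover identification by computing more candidates and combining them differently. Our last result excludes this for inexact projections, however small the accuracy demanded of the final step.

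Call a search *conic* if it returns a nonnegative combination of finitely many candidates, whose radii it may choose adaptively. This allows any succession of interpolations, extrapolations along rays from $x_k$, and restrictions.

**Theorem 10** *Let $\mu_3<1$ and $\mu\in(0,1]$, and fix the trust region radius. There is a convex quadratic $f$ on (6.1) with the following property. Arbitrarily close to $x_*$ there are points $x_k$ with $A(x_k)=A_*$, and strong candidates $s_t$, one for each radius $t>0$, such that no nonnegative combination of the $s_t$ is a Goldstein step of accuracy $\mu$ with active set $A_*$.*

*If $\mu_4<1$, every conic search that returns Goldstein steps of accuracy $\mu$ therefore has a run satisfying (I1) and (I2) with $A(x_k)\ne A_*$ infinitely often.*

**Proof.** Choose $\eta\in(0,1]$ with $(1-\eta^2/2)/(1+\eta^2)\ge\mu_3$. Let
$$f=z_1+z_2+\frac{4u_2^2}{\mu\eta^2},\qquad x_k=x(\epsilon)=(-\epsilon,0,\epsilon^2,0),$$
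where $5\epsilon^2\le\eta^2$ and $\|x(\epsilon)\|\le\underline t_k$. For $\tau\in(0,1]$ and $\zeta\in\{0,\eta\}$, the step
$$s(\tau,\zeta)=\big(\epsilon\tau,\ \epsilon\zeta\tau,\ \epsilon^2(\tau^2-2\tau),\ \tfrac12\epsilon^2\zeta^2\tau^2\big)$$
keeps both constraints active and has norm at most $(1+\eta^2)\epsilon\tau$. Given $t$, put $\tau=\min\{1,\,t/((1+\eta^2)\epsilon)\}$ and
$$s_t=s(\tau,0)\ \text{ if }\tau<\mu/2,\qquad s_t=s(\tau,\eta)\ \text{ otherwise}.$$
With $h(\tau)=2\tau-\tau^2$, which is concave and increasing on $[0,1]$, we have
$$\ell_k(s_t)\ge(1-\tfrac12\eta^2)\epsilon^2h(\tau),\qquad \alpha_k(t)\le\epsilon^2h(\min\{1,t/\epsilon\})\le(1+\eta^2)\epsilon^2h(\tau).$$
So $s_t$ is a candidate. It is strong because all constraints are active.

No step of either type is a Goldstein step of accuracy $\mu$. If $\tau\ge\mu/2$, then $q_k(s(\tau,\eta))=4\epsilon^2\tau^2/\mu\ge2\epsilon^2\tau$, and $s(\tau,\eta)$ is long. If $\tau<\mu/2$, then $s(\tau,0)$ is short, and $\ell_k(s(\tau,0))<\mu\epsilon^2=\mu\alpha_k(t)$ for every $t\ge\underline t_k$.

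Now take a nonzero nonnegative combination of the $s_t$. Let $P$ and $P\tau_P$ be the weighted sums of $\tau$ and $\tau^2$ over its terms of the first type. Define $Q$ and $Q\tau_Q$ likewise for the second type. Then $\tau_P<\mu/2$ if $P>0$, and $\mu/2\le\tau_Q\le1$ if $Q>0$. Both constraints are active exactly when
$$P\tau_P+Q\tau_Q=(P+Q)^2,\qquad Q\tau_Q=Q^2 .$$
If $Q=0$, then $P=\tau_P$, and the combination is $s(\tau_P,0)$. If $Q>0$, then $Q=\tau_Q$ and $P\tau_P=P(P+2Q)$. This forces $P=0$, since otherwise $\tau_P>\tau_Q$. The combination is then $s(\tau_Q,\eta)$. Neither step is acceptable, and the first claim follows.

For the second, supply these candidates at an iterate $x_k=x(\epsilon)$, so that $A(x_k^C)\ne A_*$. Take $x_{k+1}=(0,0,z_1,z_2)$ with $A(x_{k+1})=A(x_k^C)$, supply exact candidates there, and take $x_{k+2}=x(\epsilon')$. Choose each of these points so close to zero that $f$ is multiplied by at most $1-\mu_4$. As $f\ge0$ on $X$, condition (2.4) holds. So does (I1), and the construction repeats. □

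## 7 Conclusions

We have determined the worst-case accuracy of the GCP$_{\mathcal A}$ Algorithm, the cases in which it guarantees identification, and the growth of the radii that the bisection search tolerates. The RS Algorithm is called in [7] to make the Armijo step fit the Goldstein framework, and the losses in accuracy and identification both come from that call. Without it, the step keeps accuracy $\mu_3$ and the method is globally convergent. Under (I1) and (I2), it also identifies any number of nonlinear constraints.

Our examples are worst cases and do not conflict with the experiments reported in [7], whose network constraints are affine. Theorem 5 relies on small first radii. The runs of Section 6 use the freedom that (2.4) leaves in the final step, and we have not settled whether identification can also fail with $m_k=f$ and $x_{k+1}=x_k^C$ throughout. Finally, Theorem 10 does not cover searches that leave the cone of their candidates, for instance by solving the active constraint equations.
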